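\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\allowdisplaybreaks

\title{Steepest Descent Can Fail to Deduce Vertex Weights from Occupation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooper proposed to recover the vertex weights of a random walk by steepest descent on the squared error in its mean occupation times, and asked whether this succeeds whenever a solution exists. We show that it does not, although the error has no false critical point with positive weights. On an explicit graph with $11n+1$ vertices, $n$ large, projected descent on all the weights with small enough steps fails from every starting point with weights between $1$ and $n^{1/11}$. It converges to weight zero on vertices that receive $44\%$ of the visits, and this persists under small errors in the data. On other graphs, with exact data and a uniform start, no choice of step sizes removes more than a vanishing fraction of the error, provided the error never exceeds its initial value. We prove this for projected descent with bounded overshoot, and also for descent on the logarithms of the weights, with or without momentum. Some open problems conclude the paper.
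\end{abstract}

\section{Introduction}

A walker moves through a graph from a starting state to a goal, choosing among the neighbors of the current state in proportion to their weights. The weights record how much the walker values each state, and an observer would like to learn them from the average number of visits to each vertex. Cooper \cite{C} posed this problem as a model of human problem solving. His method is to begin with uniform weights and apply steepest descent to the squared distance between the predicted and the observed visit counts. His second open problem asks whether this finds the right answer whenever there is one, and restates the question as whether the cost has a unique local minimizer.

These turn out to be different questions. Among positive weights, every critical point of the cost is a solution. Nevertheless the algorithm can fail, because it can be drawn to the boundary, where some weights vanish. We test three natural remedies against explicit examples.
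\begin{enumerate}
\item \emph{Start somewhere else.} On a graph with $11n+1$ vertices, projected descent on all the weights, with small enough steps, converges to a false local minimizer from every starting point with weights in $[1,n^{1/11}]$ (Theorem \ref{thm:start}). The true weights take two values and are nonincreasing in the distance from the goal, as in Cooper's model. The data may be empirical.
\item \emph{Choose better steps.} On a second graph, with exact data and a uniform start, the cost stays above $1-o(1)$ times its initial value (Theorem \ref{thm:steps}). The step sizes are arbitrary, except that the cost may not exceed its initial value and a positive weight may not overshoot zero by more than $1$.
\item \emph{Use the logarithms of the weights.} Positivity is then automatic. On a third graph the same lower bound holds, again with exact data and a uniform start, for all step sizes and momentum parameters that keep the cost at most its initial value (Theorem \ref{thm:log}).
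\end{enumerate}
In the last two examples the true weights are positive but are not required to be monotone.

Later work on this inverse problem has used other algorithms. Kumar, Tomkins, Vassilvitskii and Vee \cite{KTVV} invert the stationary distribution of such a walk. Maystre and Grossglauser \cite{MG} observe that visit counts are sufficient statistics and that the log-likelihood is concave in the log-weights, and give a convergent iteration for a regularized estimate. Qu, Galichon, Gao and Ugander \cite{QGGU} connect these methods to matrix scaling. None of this decides what Cooper's iteration does, and we know of no earlier answer to his question.

The nearest results on gradient methods come from reinforcement learning. Softmax policy gradient converges globally if each state has its own parameters and positive starting probability \cite{AKLM}. With shared parameters it need not: Mei et al.\ \cite{M} exhibit a three-armed bandit with linearly realizable rewards, together with a feature matrix and a starting point, on which it fails. In our problem the graph dictates how parameters are shared, the cost is quadratic, and the data can be fitted exactly. Our bounds also cover a whole box of starting points, or all descending step-size rules. Two ideas in the proofs are borrowed. One is that scaling symmetries give conserved quantities for gradient descent \cite{DHL}. The other is that convexity in the occupation times gives a lower bound on the gradient, and hence a rate of descent \cite{ZKBSW,KNS}.

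The next section fixes the model and computes occupation times for the graphs we use. Section 3 describes the algorithms, shows that the cost has no false positive critical points, and gives coordinates in which descent does work. Sections 4 and 5 treat starting points and step sizes, respectively. We end with open problems.

\section{The Model}

Let $G$ be a finite connected graph on $V$ with distinct vertices $\vin$ and $\vout$, such that $G-\vout$ is connected. For $\rho\in\R^V$ and $U\subseteq V$, write $\rho(U)=\sum_{u\in U}\rho_u$, and write $\rho_U$ for the restriction. Let $\chi_v$ be the indicator of $v$ and $N(v)$ its neighborhood. Unmarked norms are Euclidean.

Given positive weights $\rho$, the walk starts at $\vin$, moves from $u$ to $v\in N(u)$ with probability $\Pr(u\to v)=\rho_v/\rho(N(u))$, and stops at $\vout$. Let $\tau=\tau(\rho)$ be the vector of expected numbers of visits, counting the first and the last. A data vector $r$ is \emph{solvable} if $r=\tau(\rho)$ for some positive $\rho$. The cost (half of Cooper's), the residual and the descent direction are
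$$
\vartheta(\rho)=\tfrac12\|r-\tau\|^2,\qquad w=r-\tau,\qquad g=-\nabla\vartheta .
$$
In all our examples, $\vin$ and $\vout$ have the same neighbors.

\begin{lemma}\label{lem:twin}
Suppose $N(\vin)=N(\vout)=Y$. Put $S=\rho(Y)$ and $f_{uv}=\rho_u\rho_v/(\rho_\vout S)$. Then
\begin{equation}\label{eq:tau}
\tau=\chi_\vin+\sum_{uv\in E(G)}f_{uv}(\chi_u+\chi_v).
\end{equation}
If $\xi\in\R^V$ takes a constant value $\xi_Y$ on $Y$, then
\begin{equation}\label{eq:cons}
\sum_{v}\xi_v\rho_vg_v=\sum_{uv\in E(G)}(\xi_u+\xi_v-\xi_\vout-\xi_Y)f_{uv}(w_u+w_v).
\end{equation}
\end{lemma}

\begin{proof}
The occupation times are the unique solution of
$$\tau_v=\chi_\vin(v)+\sum_{u\in N(v)\setminus\{\vout\}}\tau_u\Pr(u\to v).$$
The vector (\ref{eq:tau}) has $\tau_u\Pr(u\to v)=f_{uv}$ for $u\ne\vin$, and $\tau_\vin\Pr(\vin\to v)=f_{\vin,v}+f_{\vout,v}$, so it solves this system. For (\ref{eq:cons}), differentiate $-\vartheta$ along the curve $(e^{\mu\xi_v}\rho_v)_v$ at $\mu=0$.
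\end{proof}

Formula (\ref{eq:tau}) extends $\vartheta$ smoothly to nonnegative weights with $\rho_\vout S>0$, and (\ref{eq:cons}) remains valid there. We set $\vartheta=\infty$ if $\rho_\vout S=0$.

\section{Numerical Solution}

Cooper does not specify the step sizes, or what to do if a weight becomes negative. We consider the two usual choices. \emph{Projected descent} is
$$
\rho^{(k+1)}=\max\big(0,\ \rho^{(k)}+\eta_kg^{(k)}\big),
$$
with the maximum taken coordinatewise. It agrees with plain steepest descent until the latter produces a negative weight. \emph{Logarithmic descent} is steepest descent in $\theta=\log\rho$, where the descent direction is $\tilde g=(\rho_vg_v)_v$. As in \cite{C}, the gradient is taken with respect to all the weights. One can instead \emph{pin} $\rho_\vout=1$, by replacing $g_\vout$ with $0$. The results of Section 5 cover this variant too.

We first show that the cost is well behaved at positive weights. This follows easily from the fact that the walks form an exponential family, a description familiar from maximum-entropy inverse reinforcement learning \cite{ZMBD}.

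\begin{prop}\label{prop:good}
Let $r=\tau(\rho^\circ)$ with $\rho^\circ$ positive. Every positive critical point of $\vartheta$ induces the same random walk as $\rho^\circ$. Moreover, steepest descent on $\vartheta$ in the coordinates
$$\zeta_v=\log\frac{\rho_v}{\rho(N(v))}\qquad(v\ne\vout),$$
from any positive start and with a small enough constant step, satisfies $\tau\to r$.
\end{prop}

\begin{proof}
Let $\tr_\omega$ count the visits of a walk $\omega$ to the vertices other than $\vout$. Put $Z_v(\zeta)=\sum_\omega e^{\ang{\zeta,\tr_\omega}}$, summed over walks from $v$ that stop on first reaching $\vout$. These sums converge exactly when the irreducible matrix $(e^{\zeta_u}[u\sim v])_{u,v\neq\vout}$ has spectral radius less than $1$. This defines an open set $D$. For $\zeta\in D$ we have $Z_v=e^{\zeta_v}Z(N(v))$, so the weights $Z$ have coordinates $\zeta$. Conversely, under weights $\rho$ a walk $\omega$ from $v$ has probability $e^{\ang{\zeta,\tr_\omega}}\rho_\vout/\rho_v$, whence $Z_v=\rho_v/\rho_\vout$. Thus $\zeta\in D$ parametrizes the positive weights up to scale.

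Let $\cS$ be the span of the differences of the vectors $\tr_\omega$ for walks from $\vin$. The function $F=\log Z_\vin-\ang{\zeta,r}$ is convex and lower semicontinuous, and is unchanged by translations in $\cS^\perp$. Its gradient is $\tau-r\in\cS$. Its Hessian $\Sigma$ is the covariance matrix of $\tr_\omega$, which is positive definite on $\cS$. So $\nabla_\zeta\vartheta=\Sigma\nabla F$ vanishes only when $\tau=r$. In that case $\zeta$ and $\zeta^\circ$ both minimize $F$, so they differ by an element of $\cS^\perp$ and give the same law.

Descent stays in a translate of $\cS$. There $F$ has a unique minimizer, so its sublevel sets are compact subsets of $D$. On such a set $\ang{\nabla F,\nabla_\zeta\vartheta}\ge c\|\nabla F\|^2$ and $\|\nabla_\zeta\vartheta\|\le C\|\nabla F\|$. A small enough step $\eta$ therefore lowers $F$ by at least $c\eta\|\tau-r\|^2/2$. Since $F$ is bounded below, $\tau\to r$.
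\end{proof}

If zero weights are allowed, false local minimizers appear already on six vertices. Take the complete tripartite graph with parts $\{\vin,\vout\}$, $\{a\}$ and $B$, where $|B|=3$. Give these parts true weights $1$, $18$ and $2$, so that $r_\vin=2$, $r_a=6$, and $r=5/3$ on $B$. With $\bar\tau=4\chi_\vin+4\chi_a+\chi_\vout$, Lemma \ref{lem:twin} gives
$$
\vartheta=\frac{49}6+\frac12\|\tau-\bar\tau\|^2+\frac{\rho(B)\,(\rho_\vin+\rho_\vout-11\rho_a)}{3\rho_\vout S}.
$$
Hence $(\rho_\vin,\rho_\vout,\rho_a)=(9,3,1)$, $\rho_B=0$ is a local minimizer of cost $49/6$. The next section enlarges this example until the false minimizers attract every starting point in a large box.

\section{The Choice of Starting Point}

Let $n$ be a multiple of $4$. Let $Y=A\cup B$ induce $n/4$ disjoint copies of $K_{4,36}$, whose small sides form $A$ and whose large sides form $B$. Thus $|A|=n$ and $|B|=9n$. Let $X$ be a set of $n$ further vertices, one of which is $\vin$, and put $X^+=X\cup\{\vout\}$. Join every vertex of $X^+$ to every vertex of $Y$.

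The true weights are $1$ on $Y\cup\{\vout\}$ and $1/n$ on $X$. By Lemma \ref{lem:twin}, their occupation times $r^\circ$ are $3.8/n$ on $A$, $0.6/n$ on $B$, and $1/n+\chi_\vin$ on $X$. Of the $12.2$ visits made by an average walker, $5.4$ are to $B$.

Call $r$ \emph{admissible} if $r_\vout=1$ and $\|r-r^\circ\|_\infty\le 0.01/n$. This includes the solvable vector $r^\circ$ itself. By the law of large numbers, it almost surely includes the empirical mean occupation times once there are enough walkers.

\begin{theorem}\label{thm:start}
For every large enough $n$ there is an $\bar\eta>0$ with the following property. Let $r$ be admissible, let $\rho^{(0)}\in[1,n^{1/11}]^V$, and let $0<\eta_k\le\bar\eta$ with $\sum\eta_k=\infty$. Then projected descent converges to a local minimizer of $\vartheta$ over the nonnegative weights. This limit has positive cost and vanishes on $B$.
\end{theorem}

\begin{proof}
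Put $M=n^{1/11}$ and $\epsilon=M/\sqrt n$. The letters $c,C$ denote positive absolute constants. Let
$$\lambda=\frac{r(A)-r(X)}{2n}\in\Big[\frac{0.89}n,\frac{0.91}n\Big].$$
Define $\bar w$ to be $\lambda$ on $A$, $-\lambda$ on $X$, $r$ on $B$, and $0$ at $\vout$. Put $\bar\tau=r-\bar w$. Then $\bar\tau\ge\chi_\vin$, and $\bar\tau$ is zero on $B$ and at most $3/n$ on $A$. Also $\bar\tau(A)=\bar\tau(X)=:\bar t\le3$. We will show that $\tau\to\bar\tau$.

Write $W=\rho(X^+)$ and $t=W/\rho_\vout\ge1$. By Lemma \ref{lem:twin}, $\tau_x=\chi_\vin(x)+\rho_x/\rho_\vout$ for $x\in X$, so $\tau(X)=t$. On $Y$ we have $\tau=\sigma+\phi$, where
$$
\sigma_v=\frac{t\rho_v}{S},\qquad \phi=\sum_{ab}f_{ab}(\chi_a+\chi_b),\qquad f_{ab}=\frac{\sigma_b\rho_a}{W}=\frac{\sigma_a\rho_b}{W}.
$$
Here $ab$ ranges over the edges between $A$ and $B$. Put $\beta=\sigma(B)\le t$.

Let $\cR$ be the set of nonnegative $\rho$ with $\rho_\vout>0$ and
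$$
\|\rho_{X^+}\|^2\ge \frac n2,\quad \|\rho_Y\|^2\ge n,\quad\|\rho\|^2\le13nM^2,\quad \max_Y\rho-\min_Y\rho\le60M .
$$
It contains $\rho^{(0)}$. On $\cR$, Cauchy--Schwarz gives $S,W\le12nM$. It follows that $\max_Y\rho\le62M$ and $S\ge\|\rho_Y\|^2/\max_Y\rho\ge cn/M$. Since $W\ge\sqrt{n/2}$, we have $\rho_v/W\le C\epsilon$ on $Y$. The degrees in $G[Y]$ are bounded, so
\begin{equation}\label{eq:phi}
\phi_v\le C\epsilon\sigma_v,\qquad \|\phi\|_1\le C\epsilon\beta,\qquad\|\phi\|\le C\epsilon\|\sigma_B\|\le C\epsilon d,
\end{equation}
where $d=\|\tau-\bar\tau\|$.

\smallskip\noindent\emph{Step 1: the cost on $\cR$.}
Put $\cE=\vartheta-\frac12\|\bar w\|^2$. Then $\cE=\frac12d^2+\ell$, where $\ell=\ang{\bar w,\bar\tau-\tau}$. Using $\ang{\bar w,\bar\tau}=0$, $\tau(X)=t$ and $\sigma(A)=t-\beta$, we find
\begin{equation}\label{eq:ell}
\ell=\sum_{b\in B}(\lambda-r_b)\sigma_b-\ang{\bar w,\phi}\ge\frac{(0.28-C\epsilon)\beta}{n}\ge\frac\beta{4n}.
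\end{equation}
In particular $\cE\ge0$. This used only the bound $\rho_v/W\le C\epsilon$, so it also holds at nonnegative weights within distance $1$ of $\cR$.

\smallskip\noindent\emph{Step 2: a direction of descent.}
For $\rho\in\cR$ define $\delta$ by
$$
\delta_\vout=0,\qquad\delta_x=\rho_\vout(\bar\tau_x-\tau_x)\ \ (x\in X),\qquad\delta_v=\frac St(\bar\tau_v-\sigma_v)\ \ (v\in Y).
$$
Then $\rho+\delta\ge0$. Since $\rho_\vout=W/t$, (\ref{eq:phi}) gives $\|\delta\|^2\le C(nM/t)^2\cE$.

Let a prime denote the derivative in the direction $\delta$. We have $W'/W=t'/t=S'/S=\bar t/t-1$, and hence $\sigma'=\bar\tau-\sigma$ on $Y$. Therefore $\tau'=\bar\tau-\tau+\psi$, where $\psi=\phi+\phi'$. Because $\sigma_b'=-\sigma_b$, $|\delta_a|\le CM$ and $|\bar t/t-1|\le2$,
$$
|f_{ab}+f_{ab}'|=\sigma_b\,|(\rho_a/W)'|\le C\epsilon\sigma_b .
$$
So $\|\psi\|_1\le C\epsilon\beta$ and $\|\psi\|\le C\epsilon d$. With (\ref{eq:ell}), this gives
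$$
\ang{g,\delta}=\ang{\bar w+\bar\tau-\tau,\ \bar\tau-\tau+\psi}\ge(1-C\epsilon)(\ell+d^2)\ge\cE/2 .
$$

\smallskip\noindent\emph{Step 3: one iteration.}
The initial cost is at most $n^{C}$. On the part of $\cR$ with cost at most $n^C$, the quantity $t$ is bounded, so $\rho_\vout$ and $S$ are bounded away from zero. The first two derivatives of $\vartheta$ are thus bounded near this set, in terms of $n$ alone. Choose $\bar\eta$ so small that, from any point of the set, a projected step $\Delta$ of size $\eta\le\bar\eta$ satisfies $\|\Delta\|\le1/2$ and
$$
\vartheta(\rho)-\vartheta(\rho+\Delta)\ge\ang{g,\Delta}-\frac{\|\Delta\|^2}{2\eta}.
$$
The projected step maximizes the right side subject to $\rho+\Delta\ge0$. Compare it with $\mu\delta$, where $\mu=c\eta t^2/(nM)^2$; we have $\mu\le1$ if $\bar\eta$ is small. Writing a subscript $k$ for values at the $k$th iterate, Step 2 yields
\begin{equation}\label{eq:PL}
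\cE_k-\cE_{k+1}\ge\frac{c\,\eta_kt_k^2}{(nM)^2}\,\cE_k\qquad\text{whenever }\rho^{(0)},\dots,\rho^{(k)}\in\cR .
\end{equation}
Each $\Delta_v$ lies between $0$ and $\eta g_v$, so also
\begin{equation}\label{eq:suff}
\cE_k-\cE_{k+1}\ge\tfrac12\ang{g,\Delta}\ge\|\Delta\|^2/(2\eta_k).
\end{equation}
We now suppose that the iterates lie in $\cR$ up to some time, and show that the next one does too. By Step 1, $\cE\ge0$ at all these points, including the new one.

\smallskip\noindent\emph{Step 4: the norms.}
Since $(\rho_v+\Delta_v)(\Delta_v-\eta g_v)=0$,
$$
(\rho_v+\Delta_v)^2-\rho_v^2=2\eta\rho_vg_v+(2\eta g_v\Delta_v-\Delta_v^2).
$$
The last bracket lies in $[0,2\eta g_v\Delta_v]$. By (\ref{eq:suff}), its sum over all vertices and steps is at most $4\bar\eta\cE_0$, which we may assume is at most $1$. Next, (\ref{eq:cons}) applied to the indicators of $Y$ and $X^+$ gives
$$
\sum_{v\in Y}\rho_vg_v=\ang{w,\phi}=-\sum_{v\in X^+}\rho_vg_v .
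$$
Put $\Theta=tM/S$, so that $1/n\le12\Theta$ and $\Theta\le CtM^2/n$. On $Y$ we have $\sigma_v\le C\Theta$ and $|w_v|\le C\Theta$. Also $t\beta\le t^2\min(1,4n\cE)$ by (\ref{eq:ell}). Hence
$$|\ang{w,\phi}|\le C\epsilon M^2n^{-1}t^2\min(1,4n\cE).$$
Summing with the help of (\ref{eq:PL}),
\begin{align*}
\sum_k\eta_k|\ang{w,\phi}_k|&\le C\epsilon nM^4\sum_k(\cE_k-\cE_{k+1})\min(1/\cE_k,4n)\\
&\le C\epsilon nM^4\int_0^{\cE_0}\min(1/y,4n)\,dy\ \le\ Cn^{1-1/22}\log n .
\end{align*}
So $\|\rho_Y\|^2$ and $\|\rho_{X^+}\|^2$ each change by $o(n)$ in total. They start at $10n$ or more and at $n+1$ or more, respectively, and their sum starts below $12nM^2$. The three norm conditions therefore persist.

\smallskip\noindent\emph{Step 5: the spread on $Y$.}
For $v\in Y$, differentiating (\ref{eq:tau}) gives
$$
g_v=\frac tS\Big(w_v+\sum_{u\in N(v)\cap Y}\frac{\rho_u}W(w_u+w_v)\Big)-\frac{\ang{w_Y,\tau_Y}}S .
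$$
The last term does not depend on $v$. If $u,v\in Y$ and $\rho_v-\rho_u\ge59M$, then
$$
\frac St(g_v-g_u)\le\frac4n-\frac tS(\rho_v-\rho_u)+C\epsilon\Theta\le(48-59+C\epsilon)\Theta<0,
$$
so $\rho_v-\rho_u$ does not increase. A smaller difference grows by at most $1$, and so stays below $60M$. This completes the induction.

\smallskip
All the iterates thus lie in $\cR$, and $\cE_k\to0$ by (\ref{eq:PL}). Together, (\ref{eq:PL}) and (\ref{eq:suff}) bound the length of the $k$th step by $CnM(\sqrt{\cE_k}-\sqrt{\cE_{k+1}})$, so the iterates converge. At the limit $\cE=0$. By Step 1 the limit is a local minimizer, it has $\beta=0$, and its cost is $\frac12\|\bar w\|^2>0$.
\end{proof}

The box of starting points cannot be enlarged beyond polynomial size, since a multiple of the true weights lies in $[1,n]^V$.

\section{The Choice of Step Sizes}

We now allow long steps. For this we use graphs in which the uniform weights are already close to a trap. Fix positive integers $L$, $\alpha_0,\dots,\alpha_L$ and $\pi_0,\dots,\pi_{L-1}$ with
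\begin{equation}\label{eq:sizes}
\alpha_L>\sum_{j<L}(\alpha_j+\pi_j).
\end{equation}
Let $s$ be a large integer, and put $n=s^2$ and $\epsilon=1/s$. Take classes $A_j$ of size $\alpha_jn$ and $P_j$ of size $\pi_jn$. Label the vertices of each class by residues modulo $n$, using each residue equally often. Add vertices $\vin$ and $\vout$, and join
\begin{enumerate}
\item $\vin$ and $\vout$ to all of $A_0$;
\item all of $A_j$ to all of $P_j$, for $0\le j<L$;
\item a vertex of $P_{j-1}$ to one of $A_j$ if their labels agree modulo $s$, for $1\le j\le L$;
\item a vertex of $A_0$ to one of $A_L$ if their labels are equal.
\end{enumerate}

The automorphisms fixing $\vin$ and $\vout$ are transitive on each class. Our data will be constant on classes, so from a uniform start the weights and gradients remain constant on classes. We consider only such vectors in this section, and write $\tau_{A_j}$, $w_{P_j}$, etc., for their values at a single vertex. Let $a_j$ and $p_j$ be the weights on $A_j$ and $P_j$, and put $q=\rho_\vin/\rho_\vout$. The sums of $f_{uv}/n$ over the edges of types 2, 3 and 4 are
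\begin{equation}\label{eq:flows}
y_j=\frac{\alpha_j\pi_j}{\alpha_0}\,\frac{a_jp_j}{\rho_\vout a_0},\qquad
x_j=\epsilon\,\frac{\alpha_j\pi_{j-1}}{\alpha_0}\,\frac{a_jp_{j-1}}{\rho_\vout a_0},\qquad
z=\epsilon^2\alpha_L\frac{a_L}{\rho_\vout}.
\end{equation}
By Lemma \ref{lem:twin}, $\tau_\vin=1+q$ and
\begin{equation}\label{eq:chain}
\begin{aligned}
\alpha_0\tau_{A_0}&=y_0+z+(1+q)/n,&\qquad\alpha_j\tau_{A_j}&=y_j+x_j\quad(0<j<L),\\
\alpha_L\tau_{A_L}&=x_L+z,&\pi_j\tau_{P_j}&=y_j+x_{j+1}\quad(0\le j<L).
\end{aligned}
\end{equation}
The classes form an odd cycle, so these equations determine $(q,y,x,z)$ from $\tau$.

Let $\bar\tau$ be given by (\ref{eq:chain}) with $q=1$, $x=0$, $z=0$ and $y_j=\bar y_j:=\alpha_j\pi_j/\alpha_0$. Put $\lambda_j=\lambda(1-\nu j)$, where $\nu>0$ is so small that $\alpha_L(1-\nu L)$ still exceeds the right side of (\ref{eq:sizes}). Let $\bar w$ be $\lambda_j$ on $A_j$, $-\lambda_j$ on $P_j$, and $0$ at $\vin$ and $\vout$. The data are
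$$r=\bar\tau+\bar w.$$
We fix a small $\lambda>0$ and then let $s\to\infty$. Constants, and the terms $o(1)$, are uniform in $\rho$ and do not depend on the step sizes.

\begin{lemma}\label{lem:chain}
If $\lambda$ is small enough and $s$ is large, then $r$ is solvable, and every $\rho$ with $\vartheta(\rho)\le\vartheta(\one)$ satisfies
\begin{equation}\label{eq:apriori}
q\le C\sqrt n,\qquad\tfrac12\le y_j/\bar y_j\le2,\qquad x_j\le1 .
\end{equation}
If in addition $z\le\epsilon^{1/3}$, then $\vartheta(\rho)\ge(1-o(1))\vartheta(\one)$ and
\begin{equation}\label{eq:signs}
w_{P_{j-1}}+w_{A_j}=-\nu\lambda+o(1),\qquad w_{A_0}+w_{A_L}=\lambda_0+\lambda_L+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $x_0=z$. The equation $\tau=r$ holds if $q=1$, $x_L+x_0=\alpha_L\lambda_L$, and, for $j<L$,
$$
x_j-x_{j+1}=(\alpha_j+\pi_j)\lambda_j,\qquad y_j=\bar y_j-\pi_j\lambda_j-x_{j+1}.
$$
This gives $2x_L=\alpha_L\lambda_L-\sum_{j<L}(\alpha_j+\pi_j)\lambda_j>0$, so all the unknowns are positive when $\lambda$ is small. They come from positive weights. Indeed, with $\rho_\vout=1$, the numbers $y_0,x_1,y_1,\dots,x_L$ determine $p_0,a_1/a_0,p_1,\dots,a_L/a_0$ in turn, and then $z$ determines $a_L$.

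The uniform weights have $q=1$, $y=\bar y$ and $x_j,z=O(\epsilon)$. Hence $\vartheta(\one)=\frac12\|\bar w\|^2+o(n)$, while $\|\bar w\|$ is a constant multiple of $\lambda\sqrt n$. So $\vartheta(\rho)\le\vartheta(\one)$ implies $\|\tau-\bar\tau\|\le3\|\bar w\|$. Thus $q-1=O(\lambda\sqrt n)$, and $\tau-\bar\tau=O(\lambda)$ on each class, with constants independent of $\lambda$. Solving (\ref{eq:chain}) gives (\ref{eq:apriori}) for small $\lambda$.

Finally, (\ref{eq:chain}) gives the identity
$$
\vartheta=\tfrac12\|\bar w\|^2+\tfrac12\|\tau-\bar\tau\|^2+n\nu\lambda\sum_{j=1}^Lx_j-n(\lambda_0+\lambda_L)z-\lambda_0(q-1).
$$
If $z\le\epsilon^{1/3}$, the last two terms are $o(n)$. This proves the lower bound on $\vartheta$. It also forces $\|\tau-\bar\tau\|^2=o(n)$, so $w=\bar w+o(1)$ on each class, which is (\ref{eq:signs}).
\end{proof}

By (\ref{eq:signs}), the cost rewards more traffic on the edges of type 4 and less on those of type 3. To keep the descent trapped, we must show that the first effect never overtakes the second.

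\begin{theorem}\label{thm:steps}
Let $L=1$ and $(\alpha_0,\pi_0,\alpha_1)=(1,1,3)$. Run projected descent, pinned or not, from $\rho^{(0)}=\one$ with any steps $\eta_k\ge0$ such that
\begin{enumerate}
\item[(a)] $\vartheta(\rho^{(k)})\le\vartheta(\one)$ for all $k$;
\item[(b)] no step takes a positive weight below $-1$ before the projection.
\end{enumerate}
Then $\inf_k\vartheta(\rho^{(k)})\ge(1-o(1))\vartheta(\one)$ as $s\to\infty$, although $r$ is solvable.
\end{theorem}

\begin{proof}
Let $T$ be the sum of the squared weights on $P_0\cup\{\vin,\vout\}$. We show by induction that $a_1\le1$, that $1\le a_0\le13$ and, in the unpinned case, that $T\ge n/2$.

Suppose these hold at the current iterate. By (\ref{eq:apriori}), $T=\rho_\vout^2(ny_0^2+q^2+1)\le Cn\rho_\vout^2$. So $\rho_\vout\ge c$, which is also true in the pinned case. Hence $z=O(\epsilon^2)$, and all of Lemma \ref{lem:chain} applies. Put
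$$
U=-\frac{\epsilon y_0}{a_0}(w_{P_0}+w_{A_1}),\qquad R=\frac{\epsilon^2}{\rho_\vout}(w_{A_0}+w_{A_1}).
$$
By (\ref{eq:signs}), $U\ge c\epsilon$ and $0\le R\le C\epsilon U$. Differentiating (\ref{eq:flows}) and (\ref{eq:chain}) gives
$$
g_{A_1}=-U+R\le-\frac U2,\qquad g_{A_0}=\frac{3a_1U}{a_0},\qquad\sum_{v\in P_0\cup\{\vin,\vout\}}\rho_vg_v=-3na_1R .
$$
Thus $a_1$ does not increase and $a_0$ does not decrease. By (b), the sum of $\eta_kU_k$ over the steps so far that began with $a_1>0$ is at most $4$. Therefore $\sum\eta_ka_1^{(k)}U_k\le4$, and $a_0\le13$ after the next step. In the unpinned case, the inequality $\max(0,\rho_v+\eta g_v)^2\ge\rho_v^2+2\eta\rho_vg_v$ shows that after the next step
$$T\ge n-6n\sum\eta_ka_1^{(k)}R_k\ge n-C\epsilon n\ge n/2.$$
This completes the induction, and Lemma \ref{lem:chain} bounds the cost of every iterate.
\end{proof}

In this example a bounded amount of motion brings $a_1$ to zero. In logarithmic coordinates the boundary is infinitely far away, and a small but persistent force could still free the descent. We use a longer chain to make $z$ decay like a power of the $x_j$ greater than $1$.

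\begin{theorem}\label{thm:log}
Let $L=3$, $(\alpha_0,\dots,\alpha_3)=(898,1,1,1100)$ and $(\pi_0,\pi_1,\pi_2)=(98,1,1)$. Let $\theta^{(0)}=0$, and let each $\theta^{(k)}=\log\rho^{(k)}$ be a nonnegative linear combination of the directions $\tilde g^{(0)},\dots,\tilde g^{(k-1)}$, all pinned or all unpinned. Suppose $\vartheta(\rho^{(k)})\le\vartheta(\one)$ for all $k$. Then $\inf_k\vartheta(\rho^{(k)})\ge(1-o(1))\vartheta(\one)$ as $s\to\infty$, although $r$ is solvable.
\end{theorem}

This includes logarithmic descent with any step sizes and any nonnegative heavy-ball momentum, as long as no iterate costs more than the first.

\begin{proof}
With $\pi_3=0$, define the linear functionals
$$
I_0(\theta)=\sum_{l=0}^3\alpha_l\theta_{A_l},\qquad I_j(\theta)=I_0(\theta)-\sum_{l\ge j}(\alpha_l\theta_{A_l}-\pi_l\theta_{P_l})\quad(j=1,2,3).
$$
Apply (\ref{eq:cons}) first to the indicator of $\bigcup A_l$, and then to the vector that is $1$ on $A_l$ and $-1$ on $P_l$ for $l\ge j$, and $0$ elsewhere. We obtain
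\begin{equation}\label{eq:I}
I_0(\tilde g)=z\,(w_{A_0}+w_{A_3}),\qquad I_j(\tilde g)=-x_j(w_{P_{j-1}}+w_{A_j}).
\end{equation}
For a small constant $\kappa>0$, let $\cK$ be the convex cone of vectors $\theta$ with
$$0\le I_0\le\kappa(I_1+I_2+I_3)$$
and with $\sum_v\theta_v=0$ (unpinned case) or $\theta_\vout=0$ (pinned case). We claim that
\begin{equation}\label{eq:claim}
\theta\in\cK\ \text{ and }\ \vartheta(e^\theta)\le\vartheta(\one)\quad\Longrightarrow\quad z\le C\sqrt\epsilon\,\max_jx_j .
\end{equation}
Granting this, $z=O(\sqrt\epsilon)$, so all of Lemma \ref{lem:chain} applies at $\theta$. Then (\ref{eq:signs}) and (\ref{eq:I}) show that $\tilde g$ satisfies the inequalities defining $\cK$ when $s$ is large. It satisfies the equation as well, by (\ref{eq:cons}) with $\xi=\one$ or by pinning. So $\tilde g\in\cK$. By induction every iterate lies in $\cK$, and the theorem follows from Lemma \ref{lem:chain}.

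To prove (\ref{eq:claim}), let $\hat x_j$, $\hat y_j$, $\hat z$ be the logarithms of the ratios of $x_j$, $y_j$, $z$ to their values at $\rho=\one$. Let $h=(\log q)/n$ in the unpinned case and $h=0$ in the pinned case. By (\ref{eq:apriori}),
$$|\hat y_j|\le\log2,\qquad h\le1,\qquad m:=\max_j\hat x_j\le\log(1/\epsilon)+O(1).$$
From (\ref{eq:flows}),
$$
\theta_{A_j}-\theta_{A_{j-1}}=\hat x_j-\hat y_{j-1},\qquad\theta_{P_j}-\theta_{P_{j-1}}=\hat y_j-\hat x_j,\qquad\theta_{P_0}-\theta_\vout=\hat y_0 .
$$
The first of these relations and the definition of $I_0$ give
$$
2000\,\theta_{A_3}=I_0+898\hat x_1+899\hat x_2+900\hat x_3+O(1).
$$
In the unpinned case the coordinates of $\theta$ on $\bigcup P_l\cup\{\vin,\vout\}$ sum to $-nI_0$, so the other two relations give
$$
-(100+2/n)\,\theta_\vout=I_0+h-2\hat x_1-\hat x_2+O(1).
$$
Since $\hat z=\theta_{A_3}-\theta_\vout$, in both cases we have
\begin{equation}\label{eq:zhat}
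\hat z\le\sum_{j=1}^3\gamma_j\hat x_j+\frac h{100+2/n}+I_0+O(1),\qquad\text{with }0.42\le\gamma_j\le0.45 .
\end{equation}

Put $\Xi=|h|+\sum_j|\hat x_j|$. The same relations show that every $\theta_{A_j}$ and $\theta_{P_j}$ is $O(1+\Xi+I_0)$. Hence $I_0\le C\kappa(1+\Xi+I_0)$, with $C$ independent of $\kappa$ and $s$. Fix $\kappa$ so small that this implies $I_0\le(1+\Xi)/200$, and substitute in (\ref{eq:zhat}). The terms in $h$ total at most $1$. Each $\gamma_j\hat x_j+|\hat x_j|/200$ is increasing in $\hat x_j$, so it is at most $0.4m$ if $m\le0$, and at most $0.5m$ if $m\ge0$. Therefore
$$
\hat z\le m+\tfrac12\max(m,0)+O(1)\le m+\tfrac12\log(1/\epsilon)+O(1).
$$
At $\rho=\one$, $z$ has order $\epsilon^2$ and each $x_j$ has order $\epsilon$. So the last inequality is (\ref{eq:claim}).
\end{proof}

\section{Open problems}

Several questions about the algorithm remain.
\begin{enumerate}
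\item Our examples are dense and are not bipartite. Does descent always succeed on trees or on complete graphs, where Cooper proved that solutions exist? Can it fail on graphs of bounded degree?
\item Theorem \ref{thm:start} concerns unpinned projected descent. Is there a graph on which pinned or logarithmic descent fails from every starting point in a comparably large box?
\item Can Theorems \ref{thm:steps} and \ref{thm:log} be proved with true weights that are monotone in the distance to $\vout$? Are the restrictions on the steps needed?
\item The coordinates of Proposition \ref{prop:good} mix the weights of neighboring vertices. Is there a single function $\varphi$ such that descent in coordinates given by $\rho_v=\varphi(\theta_v)$ succeeds on every graph?
\end{enumerate}

\end{document}
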